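# On the limits of slicing for determining the dimension in sliced average variance estimation

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how small the last nonzero eigenvalue of the sliced average variance estimation (SAVE) matrix can be if its rank is to be recovered. The predictor is standardized, of fixed dimension and with bounded conditional fourth moment. The response has a density on $[0,1]$ bounded away from zero and infinity, and the first two inverse moments lie in a fixed Hölder class of order $s$. Uniformly consistent determination is possible exactly when the eigenvalue is of larger order than $n^{-4s/(4s+1)}$, and a kernel method achieves it. For rules that use the responses only through their order, which include all slicing by ranks, the boundary is the same when $s\ge1/4$ but is $n^{-5s/(2s+2)}$ when $s<1/4$. This slicing boundary applies to all rules if the response is observed after an unknown increasing transformation. For rapidly oscillating regressions we also find the exact limiting power of the best slicing test, which gives a negative weight to second neighbors.

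*AMS subject classification:* 62G10; 62H12; 62C20

*Keywords:* Card shuffling; Concomitants; Dimension reduction; Kernel estimation; Minimax lower bound; Sliced average variance estimation; Slicing estimation

## 1. Introduction

Sufficient dimension reduction looks for a few linear combinations of a predictor that carry all its information about a response $Y$. For a standardized predictor $Z\in\mathbb R^p$, their coefficients span the central dimension reduction (CDR) space $S_{Y|Z}$ [6]. Sliced inverse regression (SIR) [14] approaches this space through $E(Z|Y)$, and SAVE [7] through
$$\Lambda=E\big(I_p-\mathrm{Cov}(Z|Y)\big)^2 .$$
Under the linearity and constant variance conditions, the range of $\Lambda$ lies in $S_{Y|Z}$, and equality is customarily assumed. We call $K=\operatorname{rank}\Lambda$ the dimension. In the examples behind our lower bounds, $Z$ is normal and $K=\dim S_{Y|Z}$.

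Such matrices are usually estimated in one of two ways. Slicing groups observations whose responses have nearby ranks, whereas kernel smoothing groups those whose responses have nearby values. Both are root $n$ consistent for SIR; see Hsing and Carroll [10], Zhu and Ng [23] and Zhu and Fang [22]. For SAVE, Li and Zhu [15] found that slicing needs a bias correction. Zhu and Zhu [21] proved asymptotic normality of a kernel estimator, and consistency of a Bayes information criterion (BIC) for $K$ at a fixed distribution. In their simulations, the kernel estimator determined $K$ more reliably than slicing did.

These comparisons concern particular estimators, and they leave two questions open. How weak a direction can any method find? Can a sufficiently clever use of slices always match the kernel method?

We answer both under the conditions of Section A.1. Suppose the inverse moments are $s$-Hölder with constant $L$, and the nonzero eigenvalues of $\Lambda$ are at least $\lambda$. Then $\omega=(L^2/\lambda)^{1/(2s)}$ is, up to a constant, the highest frequency at which a signal of squared size $\lambda$ can oscillate. For $L\ge1$ and $\lambda$ below a constant, we show that $K$ can be determined uniformly consistently if and only if $n\lambda/\sqrt\omega\to\infty$. It can be so determined by slicing if and only if, in addition,
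$$n^{5/2}\lambda/\omega^2\to\infty. \tag{1.1}$$
No choice of the number of slices, overlap, weights or bias correction avoids (1.1).

The first condition gives the classical rate of nonparametric testing; see Ingster and Suslina [12] and, for regression, Guerre and Lavergne [9]. We carry it over to the rank of $\Lambda$ as a benchmark. Our main contributions are (1.1) and the exact power calculation behind it. The lower bounds of Lin et al. [16] and Huang et al. [11] address the effect of dimensionality in inverse regression, and not the information lost by ranking. Chatterjee's coefficient [4] is also built on neighboring ranks. Auddy et al. [1] found its detection threshold, and Lin and Han [17] improved that threshold by using more neighbors. Our results identify a regime in which no use of the ranks improves on the rate of adjacent pairs.

The closest precedents for the lower bound come from card shuffling. Applying $y\mapsto Ny \bmod 1$ to $n$ ordered uniform variables produces a riffle shuffle, which mixes at $N\asymp n^{3/2}$ by Bayer and Diaconis [2]. A zigzag map produces the shelf shuffle of Diaconis et al. [8], which mixes at $N\asymp n^{5/4}$ by Chen and Ottolini [5]. These can be read as results on rank tests for two noiseless relationships. We use the counting formula of [2], but we need a different analysis because our signal is noisy, has an arbitrary periodic profile and may tend to zero.

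Section 2 treats oscillating regressions. Section 3 gives the boundaries for determining $K$, and Section 4 illustrates them. The assumptions and all proofs are in the Appendix.

## 2. Asymptotic behavior of slicing under oscillation

Let $(z_i,y_i)$, $i=1,\dots,n$, be independent copies of $(Z,Y)$, with $Y$ continuously distributed. Write $z_{[1]},\dots,z_{[n]}$ for the concomitants, that is, the predictors arranged by increasing response.

A *slicing rule* is any possibly randomized function of the concomitants. The rank vector of the responses is uniform and independent of the concomitants. Hence the definition covers every procedure based on the $z_i$ and the ranks of the $y_i$.

Let $\phi_p$ be the $N(0,I_p)$ density. Fix a bounded function $\psi$ with mean 0 and variance 1 under $\phi_p$. Fix also a bounded function $g$ of period 1 with $\int_0^1g=0$ and $\int_0^1g^2=1$, and let $G$ be its periodic primitive with mean zero. For a positive integer $N$ and $0\le a\le(\|\psi\|_\infty\|g\|_\infty)^{-1}$, consider the density
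$$\phi_p(z)\{1+a\,\psi(z)g(Ny)\},\qquad z\in\mathbb R^p,\ 0\le y\le1. \tag{2.1}$$
Here $Z$ is standard normal and $Y$ is uniform. They are independent when $a=0$.

For fixed weights $\beta=(\beta_1,\dots,\beta_l)$ with $l\ge2$ and $\sum\beta_k^2=1$, put
$$T_n(\beta)=\frac1{\sqrt n}\sum_{i=1}^{n-l}\sum_{k=1}^l\beta_k\,\psi(z_{[i]})\psi(z_{[i+k]}).$$
Norms of functions without a subscript are $L^2$ norms.

**Theorem 1.** *In model* (2.1)*, let $a$ and $N$ depend on $n$ in such a way that*
$$N/n\to\infty,\qquad n^{5/2}a^2\|G\|^2/N^2\to\kappa\in[0,\infty).$$
*Then $T_n(\beta)$ converges in distribution to the normal law with mean $\kappa(\beta_1-\beta_2)$ and variance* 1*. For $0<\alpha<1$, the largest power of a level $\alpha$ slicing test of $a=0$ converges to*
$$\Phi\big(\sqrt2\,\kappa-\Phi^{-1}(1-\alpha)\big). \tag{2.2}$$
*This power is attained asymptotically by $T_n(\beta)$ with $\beta=(1,-1)/\sqrt2$.*

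The alternative is simple, so the bound holds even when $a$, $N$, $\psi$ and $g$ are known.

**Remark 2.1.** The gap between neighboring responses is roughly exponential with mean $1/n$. Its symmetrized density has a cusp at zero, so adjacent products retain a fraction of order $(n/N)^2$ of a signal at frequency $N\gg n$. Products at lag two retain the same fraction with the opposite sign. Nonnegative weights therefore give a shift of at most $\kappa$, against the optimal $\sqrt2\kappa$.

## 3. Determination of the dimension

Let $\mathcal P(L,\lambda)$ be the class of laws satisfying conditions (1)–(4) of Section A.1. The constants $p,s,f_0,C_4$ in those conditions are fixed. Throughout this section, $L=L_n\ge1$ and $0<\lambda=\lambda_n\le\lambda_0$ are arbitrary sequences, where $\lambda_0\le1$ is a sufficiently small constant depending on $p$ and $s$. Define
$$\omega=(L^2/\lambda)^{1/(2s)},\qquad A_n=\frac{n\lambda}{\sqrt\omega},\qquad B_n=\frac{n^{5/2}\lambda}{\omega^2},$$
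and
$$\mathcal R_n=\inf_{\hat K}\ \sup_{P\in\mathcal P(L,\lambda)}P(\hat K\ne K).$$
Let $\mathcal R_n^{\rm sl}$ be the same risk with the infimum restricted to slicing rules.

We first describe two estimators. Put $W=(Z,\ ZZ^T-I_p)$, a $p\times(p+1)$ matrix, and define $W_i$ and $W_{[i]}$ from $z_i$ and $z_{[i]}$. With $m(y)=E(W|Y=y)$, the matrix $M=E\{m(Y)m(Y)^T\}$ has the same range as $\Lambda$ (Lemma A.1).

The kernel estimator is a matrix version of Zheng's statistic [20]:
$$M_n=\frac1{n(n-1)}\sum_{i\ne j}Q_h(y_i-y_j)W_iW_j^T,\qquad Q_h(x)=\frac{(h-|x|)_+}{h^2}. \tag{3.1}$$
Here $h=c_0/\omega$ for a small constant $c_0$. For this estimator, set $\gamma=1$ and $\tau=\sqrt\omega/n$.

The slicing estimator uses moving slices with geometric weights:
$$M_n=\frac\theta{2n}\sum_{i\ne j}(1-\theta)^{|i-j|-1}W_{[i]}W_{[j]}^T,\qquad\theta=\min(1,\omega/n). \tag{3.2}$$
We read $0^0=1$, so only adjacent pairs enter when $\omega\ge n$. For this estimator, set $\gamma=\min(1,n^2/\omega^2)$ and $\tau=\sqrt{\theta/n}$.

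In either case, let $\hat K$ be the number of eigenvalues of $M_n$ exceeding $t=\sqrt{\tau\gamma\lambda}$. These tuning constants use the parameters of the class.

**Theorem 2.** *$\mathcal R_n\to0$ if and only if $A_n\to\infty$, that is,*
$$\lambda\gg L^{2/(4s+1)}n^{-4s/(4s+1)}.$$
*In that case the rule based on* (3.1) *is uniformly consistent. If $A_n\to0$, then $\liminf\mathcal R_n\ge1/2$.*

**Theorem 3.** *$\mathcal R_n^{\rm sl}\to0$ if and only if $\min(A_n,B_n)\to\infty$, that is,*
$$\lambda\gg\max\Big\{L^{2/(4s+1)}n^{-4s/(4s+1)},\ \ L^{2/(s+1)}n^{-5s/(2s+2)}\Big\}.$$
*In that case the rule based on* (3.2) *is uniformly consistent. If $\min(A_n,B_n)\to0$, then $\liminf\mathcal R_n^{\rm sl}\ge1/2$.*

**Remark 3.1.** For each $k\in\{0,\dots,p-1\}$, the proofs establish both lower bounds within the subclass where $Z$ is normal, $Y$ is uniform and $K=\dim S_{Y|Z}\in\{k,k+1\}$.

The kernel method gains because it knows the scale on which the inverse moments are smooth. The matrix $\Lambda$ itself does not depend on that scale. Let $\mathcal R_n^*$ be the minimax risk of *all* rules over the laws of $(Z,\sigma(Y))$, where $(Z,Y)$ has a law in $\mathcal P(L,\lambda)$ and $\sigma$ is any increasing homeomorphism of $[0,1]$.

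**Theorem 4.** *Theorem* 3 *holds with $\mathcal R_n^*$ in place of $\mathcal R_n^{\rm sl}$.*

## 4. Illustrations

### 4.1. A fixed smoothness class

For fixed $L$, the boundaries for $\lambda$ are as follows.

| $s$ | $1/16$ | $1/8$ | $1/4$ | $1$ | $2$ |
|---|---|---|---|---|---|
| All rules | $n^{-1/5}$ | $n^{-1/3}$ | $n^{-1/2}$ | $n^{-4/5}$ | $n^{-8/9}$ |
| Slicing rules | $n^{-5/34}$ | $n^{-5/18}$ | $n^{-1/2}$ | $n^{-4/5}$ | $n^{-8/9}$ |

Thus ranking costs a power of $n$ when $s<1/4$, and nothing in rate otherwise.

To compare with the BIC of [21], evaluate that criterion at the exact matrix $\Lambda$, whose $K$th eigenvalue is $\lambda_K$. Its increment from $K-1$ to $K$ is
$$\frac n2\{\lambda_K-\log(1+\lambda_K)\}-\log n\le\frac{n\lambda_K^2}4-\log n.$$
Even this ideal version fails once $\lambda_K<2\sqrt{\log n/n}$. For $s=2$, Theorem 2 shows that the boundary can be lowered to $n^{-8/9}$ and no further.

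### 4.2. A signal of fixed strength

Now fix $\lambda$ and let $L$ grow. For every $s>0$, the kernel rule succeeds when $\omega=o(n^2)$, and no rule does better. Slicing succeeds exactly when $\omega=o(n^{5/4})$. In particular, slices can detect a signal that completes many periods between neighboring responses, although not as many as the kernel rule can tolerate.

## A. Appendix

### A.1. Assumptions

Fix $p\ge1$, $s>0$, $0<f_0\le1$ and $C_4\ge2p(p+2)$. We write $|\cdot|$ for the Euclidean or Frobenius norm.

1. $EZ=0$, $EZZ^T=I_p$ and $E(|Z|^4\mid Y)\le C_4$.
2. $Y$ takes values in $[0,1]$, with distribution function $F$ and density $f$ satisfying $f_0\le f\le1/f_0$.
3. With $d=\lceil s\rceil-1$, the function $m$ is $d$ times differentiable and $|m^{(d)}(y)-m^{(d)}(y')|\le L|y-y'|^{s-d}$.
4. Every nonzero eigenvalue of $\Lambda$ is at least $\lambda$.

**Remark A.1.** No smoothness of $f$ is required. As in [21], the standardization of the predictor is treated as known. Below, $c$ and $C$ are positive constants that depend only on $p,s,f_0,C_4$ and on fixed choices such as $g$, $\psi$ and $\beta$.

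### A.2. Lemmas

The first two lemmas give the upper bounds. For $v\in\mathbb R^p$, put $\mu_v=m^Tv$. Matrix inequalities refer to the positive semidefinite order.

**Lemma A.1.** *Under* (1)–(4)*, $M$ and $\Lambda$ have the same null space, and the nonzero eigenvalues of $M$ are at least $c\lambda$. For every $v$, the function $O_x(y)=\sup_{|y'-y|\le x}|\mu_v(y')-\mu_v(y)|$ satisfies*
$$\|O_x\|\le C(x\omega)^{\min(s,1)}\|\mu_v\|.$$

**Lemma A.2.** *Assume* (1)–(4)*, let $n\ge5$, and take $c_0$ small enough. For either* (3.1) *or* (3.2)*, the matrix $\bar M=EM_n$ vanishes on the null space of $M$ and satisfies $\bar M\ge c\gamma M$. For unit vectors $u,v$,*
$$\mathrm{Var}(u^TM_nv)\le C\tau\,(\tau+u^T\bar Mu+v^T\bar Mv). \tag{A.1}$$

The next two lemmas describe the concomitants in (2.1). Call $V_1,\dots,V_n$ a *$\delta$-walk* if $V_1$ is uniform on $\mathbb R/\mathbb Z$ and the subsequent increments are independent of it and of each other, with density
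$$\pi_\delta(x)=\frac{\delta e^{-\delta x}}{1-e^{-\delta}},\qquad0\le x<1.$$
Note that $\pi_\delta\ge1-\delta/2$.

**Lemma A.3.** *Let $U_{(1)}<\dots<U_{(n)}$ be uniform order statistics, and let $N\ge2n$ be an integer. For some $\delta\in[n/(N+n),\,n/(N-n)]$, the law of $(NU_{(i)}\bmod1)_{i\le n}$ is within total variation distance $4n/N$ of that of a $\delta$-walk.*

Let $P^*$ be the law of $n$ vectors that, given a $\delta$-walk, are independent with densities $\phi_p(z)\{1+a\psi(z)g(V_i)\}$. By Lemma A.3, the law of the concomitants in (2.1) is within $4n/N$ of $P^*$.

**Lemma A.4.** *Let $\mathcal L_n$ be the density of $P^*$ with respect to $P_0=N(0,I_p)^{\otimes n}$. If $\delta\le1/4$, then*
$$E_0\mathcal L_n^2\le\exp\{2na^4\delta^4(\|G\|^4+C\delta)\}.$$

The last lemma uses Ramsey's theorem to make a rule depend on order alone, a device found for example in Moran et al. [18].

**Lemma A.5.** *Consider a family of laws under which $Y$ is uniform on $[0,1]$, and whose densities relative to $\phi_p(z)\,dz\,dy$ depend on $z$ only through one fixed function with finitely many values. For every $n$, every test and every $\eta>0$, there are an increasing homeomorphism $\sigma$ and a slicing test with the following property. Throughout the family, the rejection probability of the slicing test is within $\eta$ of that of the given test applied to $(z_i,\sigma(y_i))_{i\le n}$.*

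### A.3. Proofs of the theorems

**Proof of Theorem 1.** By Lemma A.3 we may work under $P^*$, with $\delta\sim n/N\to0$.

*Step 1: the limit of $T_n(\beta)$.* Let $P$ be the transition operator of the walk. Then
$$E\{\psi(z_{[i]})\psi(z_{[i+k]})\}=a^2\langle g,P^kg\rangle.$$
By (A.6) below, this inner product is $\delta^2\|G\|^2+O(\delta^3)$ for $k=1$, and $-\delta^2\|G\|^2+O(\delta^3)$ for $k=2$. It is $O(\delta^3)$ for $k\ge3$. Hence $ET_n(\beta)\to\kappa(\beta_1-\beta_2)$.

The summands $X_i=\sum_k\beta_k\psi(z_{[i]})\psi(z_{[i+k]})$ are bounded and stationary. Each increment of the walk can be drawn from the uniform law with probability $1-\delta$, and such a draw makes the future independent of the past. Thus two stretches separated by $j$ steps are independent up to total variation $O(\delta^j)$. Also, any $2l+1$ consecutive concomitants are within $O(\delta)$ of independent standard normal vectors. It follows that
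$$\mathrm{Var}\,X_1\to1,\qquad\sum_{j\ge1}|\mathrm{Cov}(X_1,X_{1+j})|\to0.$$

Split the sum into blocks of length $\lfloor n^{1/3}\rfloor$ separated by gaps of length $\lfloor n^{1/6}\rfloor$. The gaps and the remainder have total variance $o(n)$. The blocks are jointly independent up to total variation $o(1)$, and each block sum is bounded by $Cn^{1/3}$. Lindeberg's theorem gives the stated limit. Taking $a=0$ gives the standard normal limit under $P_0$.

*Step 2: optimality.* We match second moments, as in small subgraph conditioning [13]. Put $b=\sqrt2\kappa$ and $T_n=T_n((1,-1)/\sqrt2)$. Lemma A.4 gives $\limsup E_0\mathcal L_n^2\le e^{b^2}$.

Let $(\mathcal L,T)$ be any subsequential weak limit of $(\mathcal L_n,T_n)$ under $P_0$. Uniform integrability and Step 1 imply that $T$ is standard normal and
$$E(\mathcal L\mid T)=\exp(bT-b^2/2).$$
The right side has second moment $e^{b^2}$, while Fatou's lemma gives $E\mathcal L^2\le e^{b^2}$. Therefore $\mathcal L=\exp(bT-b^2/2)$.

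For every $x>0$, a level $\alpha$ test has power at most $x\alpha+E_0(\mathcal L_n-x)_+$. With $x=\exp\{b\Phi^{-1}(1-\alpha)-b^2/2\}$, this bound converges to (2.2). By Step 1, the test based on $T_n$ attains it. □

**Proof of Theorems 2 and 3.**

*Step 1: sufficiency.* The ratio $\gamma\lambda/\tau$ equals $A_n$ for (3.1) and $\min(A_n,B_n)$ for (3.2). If it tends to infinity, then $\tau\ll t\ll\gamma\lambda$.

Put $D=\bar M+tI_p$, and let $d_1,\dots,d_p\ge0$ be the eigenvalues of $\bar M$. Applying (A.1) in an eigenbasis of $\bar M$ gives, for large $n$,
$$E\big|D^{-1/2}(M_n-\bar M)D^{-1/2}\big|^2\le C\sum_{k,l}\frac{\tau(\tau+d_k+d_l)}{(t+d_k)(t+d_l)}\le\frac{C\tau}t.$$
Hence, with probability tending to one uniformly over the class,
$$\tfrac12\bar M-\tfrac t2I_p\ \le\ M_n\ \le\ \tfrac32\bar M+\tfrac t2I_p .$$
By Lemmas A.1 and A.2, $\bar M$ has $K$ eigenvalues of at least $c\gamma\lambda$, and its other eigenvalues are zero. On the above event, exactly $K$ eigenvalues of $M_n$ exceed $t$.

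*Step 2: the examples.* Fix $0\le k<p$. Let $\psi_0(x)$ equal $1$ for $|x|>\Phi^{-1}(3/4)$ and $-1$ otherwise, and put $\nu=\int x^2\psi_0(x)\phi_1(x)\,dx>0$. Take $g$ as in Section 2, infinitely differentiable and zero near the integers. Fix nonzero smooth functions $g_1,\dots,g_k$ with integral zero and disjoint supports in $(1/2,1)$.

For $\varepsilon\in\{-1,1\}^N$, put
$$g_{k+1}(y)=a\,\varepsilon_{\lceil2Ny\rceil}\,g(2Ny)\,1\{0<y<1/2\},\qquad a^2=2\lambda/\nu^2,\quad N=\lfloor c_1\omega\rfloor .$$
Let $P_\varepsilon$ have density
$$\phi_p(z)\Big\{1+\sum_{j=1}^{k+1}\psi_0(e_j^Tz)g_j(y)\Big\}, \tag{A.2}$$
where $e_j$ is the $j$th coordinate vector. Let $P_\circ$ be the law obtained by omitting the term $j=k+1$.

We choose the constants in the following order.

- Scale $g_1,\dots,g_k$ so that they are bounded by 1 and contribute at most $1/2$ to the Hölder constant in (3).
- The contribution of $g_{k+1}$ is at most $CaN^s\le Cc_1^sL$. Choose $c_1$ to make it at most $L/2$.
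- Choose $\lambda_0$ so that $a\|g\|_\infty\le1$, $c_1\omega\ge2$ and $\lambda_0\le\nu^2\|g_j\|^2$ for $j\le k$.

Under (A.2), $Z$ is standard normal, $Y$ is uniform, and the conditional density of $Z$ is at most $2\phi_p$. Moreover,
$$E(Z|Y)=0,\qquad\mathrm{Cov}(Z|Y)=I_p+\nu\sum_jg_j(Y)e_je_j^T .$$
Thus the nonzero eigenvalues of $\Lambda$ are the numbers $\nu^2\|g_j\|^2$, and $\nu^2\|g_{k+1}\|^2=\lambda$. All these laws belong to $\mathcal P(L,\lambda)$, with $K=k$ under $P_\circ$ and $K=k+1$ under $P_\varepsilon$. The conditional law of $Y$ determines, and is determined by, $\psi_0(e_j^TZ)$ for $j\le K$. Hence $S_{Y|Z}=\mathrm{span}(e_1,\dots,e_K)$.

We use the following standard fact [19, Section 2.4]. If a likelihood ratio has second moment at most $e^x$, then the two error probabilities of any test have sum at least
$$\max\{e^{-x}/2,\ 1-\sqrt{e^x-1}\}. \tag{A.3}$$

*Step 3: necessity for all rules.* This is Ingster's mixture argument [12]. Draw $\varepsilon$ uniformly, and let $\varepsilon'$ be an independent copy. Relative to $P_\circ^{\otimes n}$, the mixture of the $P_\varepsilon^{\otimes n}$ has a likelihood ratio with second moment
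$$E\Big(1+\frac{a^2}{2N}\sum_{j=1}^N\varepsilon_j\varepsilon'_j\Big)^n\le\cosh^N\Big(\frac{na^2}{2N}\Big)\le\exp\Big(\frac{n^2a^4}{8N}\Big)\le e^{CA_n^2}.$$
By (A.3), the risk stays away from zero along any subsequence on which $A_n$ is bounded. Its lower limit is at least $1/2$ if $A_n\to0$. This proves Theorem 2.

*Step 4: necessity for slicing rules.* Passing to subsequences, we may assume that $\omega/n$ is either bounded or tends to infinity. In the first case $A_n\le C\min(A_n,B_n)$, and Step 3 applies.

In the second case $\min(A_n,B_n)=B_n$ eventually. Compare $P_\circ$ with the single law $P_\varepsilon$ in which all signs are $+1$. Reveal to the rule the number $n_1$ of responses below $1/2$, which has the same law under both.

Given $n_1$, the last $n-n_1$ concomitants have the same law under both hypotheses and are independent of the first $n_1$. The first $n_1$ are the concomitants of a sample from (2.1), with $\psi(z)=\psi_0(e_{k+1}^Tz)$ and amplitude $0$ or $a$.

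Apply Lemmas A.3 and A.4 with sample size $n_1\le n$. After a change of at most $4n/N\to0$ in total variation, the likelihood ratio has second moment at most
$$\exp(Cn^5a^4/N^4)\le e^{CB_n^2}.$$
Now (A.3) completes the proof. □

**Proof of Theorem 4.** The rule based on (3.2) is unaffected by $\sigma$, which gives sufficiency. For the lower bounds, regard a rule $\hat K$ as the test that rejects when $\hat K\ne k$. The laws $P_\circ$ and $P_\varepsilon$ satisfy the hypothesis of Lemma A.5, with the function $z\mapsto(\psi_0(e_j^Tz))_{j\le p}$. Apply that lemma with $\eta=1/n$, and then apply Steps 3 and 4 above to the resulting slicing test. □

### A.4. Proofs of the lemmas

**Proof of Lemma A.1.** Put $r=E(Z|Y)$ and $R=E(ZZ^T|Y)$. Both are bounded by condition (1), and
$$v^TMv=E(r^Tv)^2+E|(R-I_p)v|^2,\qquad v^T\Lambda v=E|(R-I_p)v-rr^Tv|^2 .$$
Hence $\Lambda\le CM$.

Conversely, suppose $\Lambda v=0$, so that $(R-rr^T)v=v$ almost surely. Multiplying by $v^T$ and taking expectations gives $E(r^Tv)^2=0$. Then $Rv=v$, and so $Mv=0$. This proves the first assertion.

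For the second, it suffices to take a unit vector $v$ in the range of $M$. Then $\mu=\mu_v$ satisfies $L\omega^{-s}=\sqrt\lambda\le C\|\mu\|$. If $s\le1$, we have $O_x\le Lx^s=(x\omega)^s\sqrt\lambda$, as required.

If $s>1$, partition $[0,1]$ into equal intervals of length between $1/(2\omega)$ and $1/\omega$. On each interval, the Taylor polynomial of degree $d$ approximates $\mu$ within $L\omega^{-s}$, and its derivative approximates $\mu'$ within $L\omega^{1-s}$. On such an interval, differentiation multiplies the $L^2$ norm of a polynomial of degree $d$ by at most $C\omega$. Summing over the intervals gives
$$\|\mu'\|\le C\omega(\|\mu\|+L\omega^{-s})\le C\omega\|\mu\|.$$
Finally, $O_x(y)\le\int_{|y'-y|\le x}|\mu'(y')|\,dy'$, so Young's inequality yields $\|O_x\|\le2x\|\mu'\|$. □

**Proof of Lemma A.2.** Extend functions on $[0,1]$ by zero. In both estimators the weights depend only on the responses, and there are no diagonal terms. Hence $\bar Mv=0$ whenever $\mu_v=0$.

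*Step L1: the kernel estimator.* Write $Q_h=q_h*q_h$, where $q_h$ is the uniform density on $[-h/2,h/2]$. Then
$$v^T\bar Mv=\|q_h*(f\mu_v)\|^2.$$
On $[0,1]$ we have $q_h*f\ge f_0/2$, and the weighted average $q_h*(f\mu_v)/(q_h*f)$ is within $O_h$ of $\mu_v$. For small $c_0$, Lemma A.1 gives
$$v^T\bar Mv\ge\frac{f_0^2}4\big(\|\mu_v\|-\|O_h\|\big)^2\ge c\,v^TMv. \tag{A.4}$$

The kernel of the U-statistic $u^TM_nv$ has second moment at most $C/h$. Its first projection has second moment at most
$$C\|Q_h*(f\mu_u)\|^2+C\|Q_h*(f\mu_v)\|^2\le C(u^T\bar Mu+v^T\bar Mv).$$
Hoeffding's variance formula and $\tau\ge1/n$ now give (A.1).

*Step L2: the mean of the slicing estimator.* Put $\tilde\mu=\mu_v\circ F^{-1}$. Given two responses with quantiles $x$ and $x'$, the number of responses between them is binomial with parameters $n-2$ and $|x-x'|$. Its generating function gives
$$v^T\bar Mv=\iint J(x-x')\,\tilde\mu(x)^T\tilde\mu(x')\,dx\,dx',\qquad J(x)=\frac{(n-1)\theta}2(1-\theta|x|)_+^{n-2}.$$

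As in Pólya's criterion, write $J(x)=\int_0^\infty(w-|x|)_+J''(w)\,dw$. This says that $J=EQ_H$, where the random bandwidth satisfies $\theta H\sim\mathrm{Beta}(3,n-3)$. The density of $n\theta H$ is bounded below on $[1,2]$, uniformly in $n\ge5$.

The Fourier transform of $Q_w$ is $\hat Q_w(\xi)=\{\sin(w\xi/2)/(w\xi/2)\}^2$. Averaging over $n\theta H\in[1,2]$, and using $\hat Q_h(\xi)\le C/(1+h^2\xi^2)$ with $h=c_0/\omega$, we obtain
$$\hat J(\xi)\ge\frac c{1+\xi^2/(n\theta)^2}\ge c\min\{1,(n\theta h)^2\}\,\hat Q_h(\xi)\ge c\gamma\,\hat Q_h(\xi).$$
By Plancherel's identity, $v^T\bar Mv\ge c\gamma\|q_h*\tilde\mu\|^2$.

The oscillation of $\tilde\mu$ at radius $h$ is at most $O_{h/f_0}\circ F^{-1}$. The argument for (A.4), applied with the uniform density, therefore gives $\|q_h*\tilde\mu\|^2\ge c\,v^TMv$ for small $c_0$.

*Step L3: the variance of the slicing estimator.* Put $w_0=0$ and $w_j=\theta(1-\theta)^{|j|-1}$ for $j\ne0$. Then $\sum w_j=2$ and $\sum w_j^2\le2\theta$.

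Given the responses, the $W_{[i]}$ are independent with bounded second moments. Center them, and separate the linear and quadratic terms. Young's inequality bounds the conditional variance of $u^TM_nv$ by
$$\frac{C\theta}n+\frac C{n^2}\sum_i\big(|\mu_u(y_i)|^2+|\mu_v(y_i)|^2\big).$$

It remains to treat the conditional mean
$$X=\frac1{2n}\sum_{i,j}w_{i-j}\,\mu_u(y_{(i)})^T\mu_v(y_{(j)}).$$
The Efron–Stein inequality [3, Theorem 3.1] gives $\mathrm{Var}\,X\le\sum_iE(X-X_{-i})^2$ whenever $X_{-i}$ does not depend on observation $i$. Obtain $X_{-i}$ by deleting that observation and reranking, with the factor $1/(2n)$ unchanged.

Deleting the observation of rank $k$ removes the terms that contain it. It also increases the weight of each pair $i<k<j$ by exactly $w_{k-i}w_{j-k}$. Put $b_i=|\mu_u(y_{(i)})|$. Since $\mu_v$ is bounded, the total change is at most $C\{b_k+(w*b)_k\}/n$. Squaring and summing gives $\mathrm{Var}\,X\le Cu^TMu/n$. Altogether,
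$$\mathrm{Var}(u^TM_nv)\le C\tau^2+\frac Cn(u^TMu+v^TMv).$$
If $\omega\ge n$, then $\tau^2=1/n$ and $M$ is bounded. If $\omega<n$, then $M\le C\bar M$ by Step L2, and $\tau\ge1/n$. In both cases (A.1) follows. □

**Proof of Lemma A.3.** With $U_{(0)}=0$, the scaled spacings $N(U_{(i)}-U_{(i-1)})$, $i\le n$, have density $n!/N^n$ on the simplex where their sum is at most $N$. Let $x_1,\dots,x_n$ be their fractional parts, and put $S=\sum x_i$. Counting the possible integer parts shows that $(x_i)$ has density
$$\frac{n!}{N^n}\binom{N-\lceil S\rceil+n}n=N^{-n}e^{\ell(\lceil S\rceil)},\qquad\ell(x)=\sum_{j=1}^n\log(N-x+j).$$
This is the formula of [2]. On $[0,n]$,
$$\frac n{N+n}\le-\ell'\le\frac n{N-n}\le\frac{2n}N,\qquad0\le-\ell''\le\frac{4n}{N^2}.$$

Let $S_\delta$ be the mean of $S$ under $\pi_\delta^{\otimes n}$. The continuous map $\delta\mapsto-\ell'(S_\delta)$ sends the interval in the lemma into itself. Choose a fixed point $\delta$.

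The ratio of the above density to $\pi_\delta^{\otimes n}$ is then $e^{b+\Delta}$, where $b$ is a constant and
$$\Delta=\ell(\lceil S\rceil)-\ell(S_\delta)-\ell'(S_\delta)(S-S_\delta).$$
Because $\ell$ is decreasing and concave,
$$0\le-\Delta\le\frac{2n}N+\frac{2n(S-S_\delta)^2}{N^2}.$$
The ratio integrates to one, so $b\ge0$. The total variation distance is therefore
$$E(1-e^{b+\Delta})_+\le E(-\Delta)\le\frac{2n}N+\frac{n^2}{2N^2}\le\frac{3n}N,$$
where expectations are under $\pi_\delta^{\otimes n}$.

Replacing $x_1$ by a uniform variable costs at most $\delta/2\le n/N$. Taking partial sums modulo 1 finishes the proof. □

**Proof of Lemma A.4.** The operator $P$ acts on $e^{2\pi ikx}$ with eigenvalue $\rho_k=\delta/(\delta-2\pi ik)$. Uniformly in $k\ne0$,
$$|\rho_k|\le\delta,\qquad\mathrm{Re}\,\rho_k=|\rho_k|^2,\qquad\rho_k=-\frac\delta{2\pi ik}+O(\delta^2). \tag{A.5}$$
Write $\dagger$ for the adjoint. Then $Pg=-\delta G+O(\delta^2)$ and $P^\dagger g=\delta G+O(\delta^2)$ in $L^2$. Also $\int gG^2=\int(G^3/3)'=0$. Consequently,
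$$\begin{aligned}
\langle g,Pg\rangle&=\|Pg\|^2=\delta^2\|G\|^2+O(\delta^3),&\qquad\langle g,P^2g\rangle&=-\delta^2\|G\|^2+O(\delta^3),\\
\langle P^\dagger g,\ g\,Pg\rangle&=O(\delta^3),&|\langle g,P^kg\rangle|&\le\delta^k .
\end{aligned}\tag{A.6}$$

Let $V$ and $V'$ be independent $\delta$-walks. Integrating out the predictors gives
$$E_0\mathcal L_n^2=E\prod_{i=1}^n\{1+a^2g(V_i)g(V_i')\}=\big\langle1,\ D\{(P\otimes P)D\}^{n-1}1\big\rangle .$$
Here $D$ denotes multiplication by $1+a^2\Gamma$, with $\Gamma=g\otimes g$. Its operator norm is at most 2.

Write $P\otimes P=\Pi+\Xi$, where $\Pi$ is the projection onto constants. Then $\Xi1=\Xi^\dagger1=0$, and $\Xi$ has operator norm at most $\delta$ by (A.5). Expand every factor $\Pi+\Xi$, and cut the product at each $\Pi$. This gives
$$E_0\mathcal L_n^2=\sum_{r\ge1}\ \sum_{\substack{l_1+\dots+l_r=n\\ l_j\ge1}}\ \prod_{j=1}^r\zeta_{l_j},\qquad\zeta_l=\langle1,D(\Xi D)^{l-1}1\rangle .$$

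We have $\zeta_1=1$, and $\zeta_l=a^4\langle\Gamma,(\Xi D)^{l-2}\Xi\Gamma\rangle$ for $l\ge2$. Since $\Xi\Gamma=Pg\otimes Pg$ and $\Xi^\dagger\Gamma=P^\dagger g\otimes P^\dagger g$,
$$\begin{aligned}
\zeta_2&=a^4\langle g,Pg\rangle^2,\\
\zeta_3&=a^4\langle g,P^2g\rangle^2+a^6\langle P^\dagger g,\ g\,Pg\rangle^2,\\
|\zeta_l|&\le2a^4\delta^4(2\delta)^{l-3},\qquad l\ge4.
\end{aligned}$$
By (A.6), $\sum_{l\ge2}|\zeta_l|\le2a^4\delta^4(\|G\|^4+C\delta)$.

A composition of $n$ is determined by the starting points and lengths of its parts of length at least two. Hence $E_0\mathcal L_n^2\le(1+\sum_{l\ge2}|\zeta_l|)^n$, which proves the lemma. □

**Proof of Lemma A.5.** Call the value of the finite-valued function the label of $z$. For ordered responses $y=(y_{(1)},\dots,y_{(n)})$, let $\varphi(y)$ be the vector of conditional rejection probabilities, indexed by the label sequences of the concomitants. Given the responses and labels, the predictors are standard normal vectors restricted to their label sets, and the original order of the sample is uniform. Thus $\varphi$ depends neither on the law in the family nor on $\sigma$.

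Choose an integer $q\ge2$ with $(n^2+n)/q\le\eta/3$. Partition the finite-dimensional cube containing the values of $\varphi$ into finitely many sets of diameter at most $\eta/3$ in the maximum norm. This colors the $n$-subsets of $(0,1)$.

By Ramsey's theorem, every sufficiently large finite set contains $q$ points $x_1<\dots<x_q$ whose $n$-subsets all have one color. Let $\varphi_0$ be a value of that color. By choosing the large set at random, we may also assume that every increasing $n$-tuple from it is a Lebesgue point of $\varphi$.

Divide $[0,1]$ into $q$ equal cells. For small $b>0$, choose $\sigma$ to map the central fraction $1-1/q$ of the $j$th cell affinely onto $(x_j-b,x_j+b)$. With probability at least $1-\eta/3$, the responses fall in the central parts of distinct cells. Given those cells, the ordered transformed responses are uniform on a cube centered at one of the Lebesgue points.

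For sufficiently small $b$, it follows that $E\|\varphi(\sigma(y))-\varphi_0\|_\infty\le\eta$. The required slicing test rejects with the probability that $\varphi_0$ assigns to the observed label sequence. □
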